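# Linear stabilizability of a thermally expanding tubular reactor and the limits of thermal damping

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a distributed jacket can stabilize a nonuniform stationary profile of an irreversible port-Hamiltonian tubular reactor. The model is an inviscid, heat-conducting binary mixture in positive subsonic flow with a general pressure law $p(\rho,T)$. Stability refers to the linearized initial-boundary-value problem. For profiles along which $\partial p/\partial T$ does not vanish, an explicit integral inequality is necessary and sufficient for stabilizability by bounded linear state feedback. When it holds, a two-parameter law combining the temperature error with an integral of the velocity error is stabilizing. Thermal damping, the design suggested by thermodynamic availability, has a smaller range. Among pressure laws that extend smoothly to zero density, it can stabilize every profile if and only if the pressure is independent of temperature. For an ideal gas, strong damping succeeds if the cumulative compression along the reactor is less than a factor of two, and this factor is sharp. At small conductivity, some ideal-gas profiles are stable in open loop and unstable under every sufficiently large gain. A conditional decay estimate and an instability result are also obtained for classical nonlinear solutions.

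## 1. Introduction

Chemical reactors are commonly regulated through their temperature. Several feedback designs rely on the stability of the dynamics that remain once the temperature is held at its target (Viel et al., 1997; Orlov and Dochain, 2002; Beniich et al., 2015). Thermodynamic designs take the availability as a storage function and add dissipation through the physical ports (Ydstie and Alonso, 1997; Alonso and Ydstie, 2001; Zhou et al., 2021).

Zhou (2026a) carried the availability approach over to the boundary-controlled irreversible port-Hamiltonian model of Zhou (2026b), in which density and momentum are states. In that work a monotone jacket feedback adds thermal damping, and decay estimates follow from a coercivity assumption. The pressure is barotropic, so the mechanical subsystem evolves on its own. This decoupling is lost for a gas, and for any liquid that expands when heated.

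The main difficulty is then that the jacket acts on sound. It is classical that heat exchange along a temperature gradient can amplify acoustic waves (Rott, 1969; Ceperley, 1979; Swift, 1988). The corresponding production terms appear in disturbance-energy and relative-entropy balances (Chu, 1965; Theofilis, 2026). Such balances do not decide whether enough thermal damping overcomes the production, or whether another jacket law succeeds when damping fails. To our knowledge, these two questions have not been answered.

The first contribution is a stabilizability criterion for the linearized reactor (Theorem 6). If $\partial p/\partial T\ne0$ along a positive subsonic profile, some bounded linear jacket feedback stabilizes it exactly when an explicit number $\Lambda_k$ is negative. In that case a single two-parameter law is enough. No coercivity or smallness of the profile gradients is assumed.

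The second contribution is the range of validity of thermal damping. Apart from a borderline case, its effect at high gain is decided by a scalar acoustic eigenvalue problem (Theorem 7). This has three consequences for the linearized dynamics.

- Among pressure laws that extend smoothly to zero density, thermal damping can stabilize all profiles exactly for the barotropic ones. Every other such law has a stabilizable profile that no linear passive jacket controller stabilizes, once the jacket coefficient is large (Theorem 10).
- For an ideal gas, strong damping is stabilizing if the cumulative compression is less than two. The constant is sharp and does not depend on the subsonic Mach number (Theorem 11).
- For an ideal gas of small conductivity, damping injection can destabilize a stable reactor (Theorem 12).

Several tools come from earlier work. That heat conduction acts on short waves as a friction is known in thermoelasticity (Henry et al., 1993). The reduction of a hyperbolic system to its diagonal part at high frequency follows Neves et al. (1986), and our obstruction to stabilization is related to the one for compact feedback (Gibson, 1980). We also use weighted energies (Bastin and Coron, 2016), controllability on Lie groups (Jurdjevic and Sussmann, 1972), and coupled-wave averaging (Kogelnik and Shank, 1972).

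Section 2 gives the model and Section 3 its linearization. Section 4 computes the high-gain and high-frequency limits. Section 5 proves the feedback criteria, and Section 6 examines their dependence on the pressure law.

## 2. Boundary-Controlled Reactor with Thermal Expansion

### 2.1. Reactor model and thermodynamic structure

The mixture $A\rightleftharpoons B$ occupies $z\in[0,L]$. It has density $\rho$, momentum $m=\rho v$, temperature $T$, and mass fraction $\alpha$ of species $A$. Its specific Helmholtz energy is
$$
f=f_c(\rho,T)+\alpha f_A(T)+(1-\alpha)f_B(T)+R_sT\,[\alpha\ln\alpha+(1-\alpha)\ln(1-\alpha)] .
$$
The pressure, entropy and affinity are $p=\rho^2f_\rho$, $s=-f_T$ and $A_r=f_\alpha$. On the admissible set $0<\rho<\rho_{\max}\le\infty$, $T>0$, $0<\alpha<1$, we assume that $f$ is smooth and
$$
c^2:=p_\rho>0,\qquad f_{TT}<0 .
$$
Thus $c$ is the isothermal sound speed. The matrix $G:=\rho\,\partial(s,\alpha)/\partial(T,A_r)$, taken at fixed $\rho$, is symmetric and positive definite. The closure of Zhou (2026a) has $f_c=f_c(\rho)$. The ideal gas has $f_c=R_sT\ln\rho$.

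With $D_t=\partial_t+v\partial_z$, the balances are
$$
\begin{aligned}
&\rho_t+m_z=0, && m_t+(m^2/\rho+p)_z=0,\\
&\rho TD_ts+q_z=A_rr-J\partial_zA_r+q_j,\qquad && \rho D_t\alpha+J_z=-r .
\end{aligned}\tag{1}
$$
We keep the constitutive laws of Zhou (2026a):
$$
\begin{aligned}
r&=\rho k_f(T)\alpha\,(1-e^{-A_r/(R_sT)})=\rho\,[k_f(T)\alpha-k_b(T)(1-\alpha)],\\
J&=-M_d\,\partial_zA_r=-D\rho\,\alpha_z+\rho\chi(\alpha,T)\,T_z,\\
q&=-kT_z,\qquad q_j=\kappa_j(T_j-T).
\end{aligned}
$$
Here $M_d=D\rho\alpha(1-\alpha)/(R_sT)$, the constants $D,k,\kappa_j$ are positive, and $k_f>0$ is smooth. The second expressions for $r$ and $J$ define $k_b>0$ and $\chi$. Both $\chi$ and $\chi_T$ tend to zero as $\alpha\to0$ or $\alpha\to1$. The input is the jacket temperature $T_j(z,t)$.

### 2.2. Boundary conditions and stationary profiles

At $z=0$, the fluxes
$$
m,\qquad m\alpha+J,\qquad m\,(f+Ts+p/\rho+v^2/2)+A_rJ+q
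$$
have prescribed constant values. At $z=L$, the pressure is prescribed and $J=q=0$.

A *profile* is a smooth admissible stationary solution, for some boundary data and some jacket temperature $T_{j,d}(z)>0$, with $0<v<c$. Along a profile, $m$ is constant and the states lie on a Rayleigh line,
$$
m^2/\rho+p(\rho,T)=\text{const}.\tag{2}
$$

**Lemma 1 (Realization of profiles).** *Let $\rho(z),T(z)$ be smooth, admissible and constant near both ends. Suppose that they satisfy (2) with $0<m/\rho<c$. Then, for all sufficiently large $\kappa_j$, they are the density and temperature of a profile. Its composition can be chosen independently of $k$ and $\kappa_j$.*

*Proof.* Fix $\alpha_{\rm in}\in(0,1)$. The stationary species problem is
$$
-(D\rho\alpha')'+m\alpha'+(\rho\chi T')'+r=0,\qquad (m\alpha-D\rho\alpha')(0)=m\alpha_{\rm in},\qquad \alpha'(L)=0 .
$$
For small $\varepsilon$, the constants $\varepsilon$ and $1-\varepsilon$ are lower and upper solutions. The equation grows linearly in $\alpha'$, so it has a solution between them (De Coster and Habets, 2006). The entropy balance now defines $q_{j,d}$, and $T_{j,d}=T+q_{j,d}/\kappa_j$ is positive for large $\kappa_j$. The remaining boundary data are read off from the solution. ∎

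## 3. Linearized Dynamics and Relative Energy

From now on, coefficients are evaluated along the profile, and $\delta$ denotes a deviation from it.

### 3.1. The linearized reactor

Set $w=(\varrho,\mu)=(\delta\rho,\delta m)$, $\vartheta=(\tau,\delta A_r)$ with $\tau=\delta T$, and $U=(w,\vartheta)$. Define
$$
a=c^2-v^2,\qquad u=\frac{\mu-v\varrho}{\rho},\qquad P=a\varrho+2v\mu .
$$
Thus $u$ is the linearized velocity error. Since $s_\rho=-p_T/\rho^2$, linearization of (1) gives
$$
\begin{aligned}
&\varrho_t+\mu_z=0,\qquad \mu_t+(P+p_T\tau)_z=0,\\
&G\vartheta_t+j_z=C_1\vartheta_z+C_2U+e_1\,\delta q_j/T,\\
&j=\big(p_Tu-k\tau_z/T,\ -M_d\,\partial_z\delta A_r+C_3U\big)^\top,
\end{aligned}\tag{3}
$$
where $e_1=(1,0)^\top$. The boundary conditions become
$$
\mu(0)=0,\qquad (c^2\varrho+p_T\tau)(L)=0,\qquad j=C_4U\ \text{ at } z=0,L .\tag{4}
$$
The two rows of the $\vartheta$-equation are the entropy and species balances. The matrices $C_i$ depend only on the profile and its first derivatives. They do not involve $\kappa_j$ or $T_{j,d}$.

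The state space is $X=L^2(0,L;\mathbb C^4)$, with
$$
\|U\|^2=\int_0^L(2E_m+\vartheta^*G\vartheta)\,dz,\qquad E_m=\frac{c^2|\varrho|^2}{2\rho}+\frac{\rho|u|^2}{2}.
$$
This is twice the quadratic part of the relative Hamiltonian, or thermo-kinetic availability, $\mathcal A_{\rm TK}$. We write (3)–(4) as $\dot U=\mathcal LU+\mathcal B\,\delta q_j$. The domain of $\mathcal L$ consists of the $U\in H^1$ that satisfy $j\in H^1$ and (4). The operator $\mathcal B$ is bounded.

Let $Q_m=vE_m+c^2\operatorname{Re}(\varrho\bar u)$. If $\varrho_t+\mu_z=g_1$ and $\mu_t+P_z=g_2$, then
$$
\partial_tE_m+\partial_zQ_m=\operatorname{Re}\big[c^2\bar\varrho g_1/\rho+\bar u(g_2-vg_1)\big]+O(E_m).\tag{5}
$$
Write $|w|_\partial=|w(0)|+|w(L)|$. Conditions (4) give $Q_m(0)=-va|\varrho|^2/(2\rho)$ and $\varrho(L)=O(|\tau(L)|)$. Hence
$$
Q_m(L)-Q_m(0)\ge C^{-1}|w|_\partial^2-C|\tau(L)|^2 .\tag{6}
$$

**Proposition 2 (Linear well-posedness).** *For $U\in D(\mathcal L)$,*
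$$
\operatorname{Re}\langle\mathcal LU,U\rangle+C^{-1}\big(\|\vartheta\|_{H^1}^2+|w|_\partial^2\big)\le C\|U\|^2 .\tag{7}
$$
*For every bounded $\mathcal F:X\to L^2$, the operator $\mathcal L+\mathcal{BF}$ generates a $C_0$-semigroup and has compact resolvent. The semigroup is exponentially stable if and only if*
$$
\inf\{\|(\lambda-\mathcal L-\mathcal{BF})U\|:\ \operatorname{Re}\lambda\ge0,\ U\in D(\mathcal L),\ \|U\|=1\}>0 .\tag{8}
$$

*Proof.* Integrate (5) with $g_1=0$ and $g_2=-(p_T\tau)_z$, and use (6). Add the $\vartheta$-equation tested with $\vartheta$. Apart from the dissipative terms, all terms are bounded by
$$
C\big(\|U\|^2+\|U\|\|\vartheta\|_{H^1}+|U|_\partial|\vartheta|_\partial\big).
$$
The trace inequality $|\vartheta|_\partial^2\le C\|\vartheta\|\|\vartheta\|_{H^1}$ and Young's inequality give (7).

The resolvent equation is a linear ODE system for $(\mu,P+p_T\tau,\vartheta,j)\in\mathbb C^6$ with six boundary conditions. For large real $\lambda$, (7) gives uniqueness and therefore existence. The Lumer–Phillips theorem applies. The resolvent maps boundedly into $H^1$ and is thus compact. Both properties survive bounded perturbations.

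On a Hilbert space, exponential stability is equivalent to existence and boundedness of the resolvent on $\operatorname{Re}\lambda\ge0$ (Prüss, 1984). With compact resolvent, this is (8). ∎

### 3.2. Jacket laws

We say that a feedback *stabilizes* a profile if the linearized closed loop is exponentially stable in $X$.

The thermal damping law of Zhou (2026a), with a bounded gain $\gamma(z)\ge0$, is
$$
T_j=T_{j,d}-\Delta T_j\tanh\big(\gamma\,\delta T/\Delta T_j\big).\tag{9}
$$
Any amplitude $0<\Delta T_j<\min T_{j,d}$ is allowed. The linearization is $\delta q_j=-\kappa_j(1+\gamma)\tau$.

If $p_T\neq0$ along the profile, we also consider, for constants $\gamma,\nu>0$,
$$
\boxed{\,T_j=T_{j,d}-\Delta T_j\tanh\!\Big[\frac{\gamma}{\Delta T_j}\Big(\delta T+\frac{\nu}{p_T}\int_z^L\delta v\,dz'\Big)\Big].}\tag{10}
$$
Its linearization is $\delta q_j=-\kappa_j\tau-\kappa_j\gamma y$, where
$$
y=\tau-Kw,\qquad Kw=-\frac{\nu}{p_T}\int_z^Lu\,dz' .
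$$
When $y=0$, the thermal pressure gradient is $(p_T\tau)_z=\nu u$, so the jacket imitates wall friction. For $\nu=0$ we put $K=0$ and impose no condition on $p_T$.

### 3.3. Acoustic indices

Let $c_\pm=v\pm c$ and $\Phi_\pm(z)=\int_0^zdz'/c_\pm$. The round-trip time and the outlet reflection factor are
$$
t_r=\Phi_+(L)-\Phi_-(L)=\int_0^L\frac{2c}{a}\,dz,\qquad Z_L=\frac{c-v}{c+v}\Big|_{z=L}\in(0,1).
$$
Define
$$
\boxed{\;\Lambda=\ln Z_L-\int_0^L\frac{v'}{c}\,dz,\qquad
\Lambda_k=\Lambda-\int_0^L\frac{Tp_T^2\,c}{k\rho\,(c^2-v^2)}\,dz .\;}\tag{11}
$$
These will turn out to be the logarithmic round-trip gains of short waves, without and with conductive damping.

Setting $\tau=0$ in the mechanical equations gives the *isothermal acoustic problem*
$$
\mu'=-\lambda\varrho,\qquad P'=-\lambda\mu,\qquad \varrho=(P-2v\mu)/a,\qquad (\mu,P)(0)=(0,1).\tag{12}
$$
Its characteristic function and spectral bound are
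$$
\mathcal D(\lambda)=P(L)-2v(L)\mu(L),\qquad \sigma_{\rm iso}=\sup\{\operatorname{Re}\lambda:\mathcal D(\lambda)=0\}.
$$
The function $\mathcal D$ is entire and $\mathcal D(0)=1$. It is also defined for piecewise constant coefficients. If $v$ and $1/a$ converge boundedly almost everywhere and $v(L)$ is fixed, then $\mathcal D$ converges locally uniformly. By Hurwitz's theorem, a zero in $\operatorname{Re}\lambda>0$ therefore survives smoothing of the coefficients.

## 4. High-Gain and High-Frequency Limits

Criterion (8) will be checked by contradiction. Fix $\nu\ge0$. A *test sequence* consists of numbers $\lambda_n$ with $\operatorname{Re}\lambda_n\ge0$, constants $\Gamma_n\ge0$, and states $U_n\in D(\mathcal L)$ that are bounded in $X$. They satisfy (3) with
$$
\partial_t\ \text{ replaced by }\lambda_n,\qquad \delta q_j=-\Gamma_ny_n,
$$
and with additional right-hand sides $g_1,\dots,g_4$, bounded in $L^2$, in the mass, momentum, entropy and species equations.

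If $\nu=0$, the profile may also depend on $n$. It must then remain bounded in $C^1$ and converge uniformly to a limit with admissible values and $0<v<c$. We pass freely to subsequences and often omit the index $n$.

### 4.1. Uniform estimates

**Lemma 3 (Bounds independent of the gain).** *Along a test sequence,*
$$
\operatorname{Re}\lambda\,\|U\|^2+\|\vartheta\|_{H^1}^2+|w|_\partial^2+\Gamma\|y\|^2\le C .
$$
*If $|\lambda_n|\to\infty$, then $\vartheta$ and $Kw$ tend to zero uniformly.*

*Proof.* Put $\tilde\vartheta=\vartheta-e_1Kw$, $x=\|\tilde\vartheta\|_{H^1}$ and $x_\partial=|w|_\partial$. The function $Kw$ is bounded in $H^1$, so $|\vartheta|_\partial^2+|\tilde\vartheta|_\partial^2\le C(1+x)$. By (5) and (6),
$$
\operatorname{Re}\lambda\,\|w\|^2+C^{-1}x_\partial^2\le C(1+x).
$$
The mechanical equations give $\lambda\rho u=v\mu'-(P+p_T\tau)'+g_2-vg_1$. Dividing by $\rho$ and integrating by parts over $(z,L)$, we obtain
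$$
\|\lambda Kw\|\le C(1+x+x_\partial).
$$
Testing the $\vartheta$-equation with $\tilde\vartheta$ therefore yields
$$
\lambda\!\int\!\tilde\vartheta^*G\tilde\vartheta+\int\!\Big(\frac kT|y'|^2+M_d|\delta A_r'|^2+\frac\Gamma T|y|^2\Big)=O\big(1+x+x_\partial+x_\partial x^{1/2}\big).
$$
Add the real part of this relation to the first estimate. The right-hand side is subquadratic in $(x,x_\partial)$, which gives the stated bound.

The last two displays then show that $\|\lambda Kw\|$ and $|\lambda|\,\|\tilde\vartheta\|^2$ are bounded. If $|\lambda|\to\infty$, both $Kw$ and $\tilde\vartheta$ tend to zero in $L^2$. The $H^1$ bounds make the convergence uniform. ∎

### 4.2. Bounded frequencies

The next lemma does not use the entropy equation, so it applies to any jacket input.

**Lemma 4 (High-gain limit).** *Suppose that $\lambda_n\to\lambda$, that $\vartheta$ is bounded in $H^1$, that $y\to0$ in $L^2$, and that $g_1,g_2$ converge in $L^2$. Then a subsequence of $U_n$ converges uniformly, and its limit satisfies*
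$$
\lambda\varrho+\mu'=g_1,\qquad\lambda\mu+P'+\nu u=g_2,\qquad\mu(0)=\varrho(L)=0 .\tag{13}
$$
*If the limit has $w=0$ and $g_4\to0$ in $L^2$, then the limit is $U=0$.*

*Proof.* The mechanical equations bound $w$ in $H^1$, which gives compactness. In the limit $\tau=Kw$, and (13) follows.

Let $w=0$ and $g_4\to0$. Then $\tau=0$. Denote the limit of $\delta\alpha$ by $\xi$. For all $\zeta\in H^1$, the species equation and its boundary conditions give
$$
\int\rho(\lambda+k_f+k_b)\xi\bar\zeta+\int(D\rho\xi'-b\xi)\bar\zeta'+m\xi(L)\bar\zeta(L)=0 .
$$
Here the real function $b\in L^\infty$ is the weak-$*$ limit of $m+\rho\chi_\alpha T'$. Take $\zeta=\xi(|\xi|^2+\varepsilon^2)^{-1/2}$. Then $\operatorname{Re}(\xi'\bar\zeta')\ge0$, while
$$
\operatorname{Re}(\xi\bar\zeta')=\varepsilon^2\operatorname{Re}(\xi\bar\xi')\,(|\xi|^2+\varepsilon^2)^{-3/2}
$$
is dominated by $|\xi'|$ and tends to zero pointwise. Letting $\varepsilon\to0$ gives $\int\rho(\operatorname{Re}\lambda+k_f+k_b)|\xi|\le0$. Hence $\xi=0$ and $U=0$. ∎

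### 4.3. Unbounded frequencies

Define wave amplitudes by $\mu=\mu_++\mu_-$ and $P=c_+\mu_++c_-\mu_-$. Then
$$
\varrho=\frac{\mu_+}{c_+}+\frac{\mu_-}{c_-},\qquad u=\frac c\rho\Big(\frac{\mu_+}{c_+}-\frac{\mu_-}{c_-}\Big).
$$
With $g_\pm=\pm(g_2-c_\mp g_1)/(2c)$, the mechanical equations read
$$
\mu_\pm'=-\frac{\lambda\mu_\pm}{c_\pm}\mp\frac{c_+'\mu_++c_-'\mu_-+(p_T\tau)'}{2c}+g_\pm .\tag{14}
$$

Consider a test sequence with $\lambda_n=\sigma_n+i\omega_n$, $\sigma_n\to\sigma<\infty$ and $|\omega_n|\to\infty$. We may assume that $\Gamma_n/\omega_n^2\to\eta\in[0,\infty]$, that $e^{i\omega_nt_r}\to e^{i\theta}$, and that the following weak limits exist:
$$
b_\pm=\mp\lim\frac{c_\mp'}{2c}\,e^{i\omega_n(\Phi_\pm-\Phi_\mp)},\qquad H_\pm=\lim e^{i\omega_n\Phi_\pm}g_\pm .
$$

**Lemma 5 (Short-wave limit).** *Along a subsequence, $e^{i\omega_n\Phi_\pm}\mu_\pm$ converges uniformly to a solution $R_\pm$ of*
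$$
\begin{gathered}
R_\pm'=-\frac{\sigma+d_\pm}{c_\pm}R_\pm\mp\frac{c_\pm'}{2c}R_\pm+b_\pm R_\mp+H_\pm,\\
R_+(0)=-R_-(0),\qquad Z_LR_+(L)=e^{i\theta}R_-(L),
\end{gathered}\tag{15}
$$
*where*
$$
\boxed{\,d_\pm=\frac1{2\rho}\,\frac{Tp_T^2+\eta c_\pm^2\nu}{k+\eta c_\pm^2}\,}\tag{16}
$$
*and $d_\pm=\nu/(2\rho)$ if $\eta=\infty$. For a fixed profile, $b_\pm=0$.*

*If $b_\pm=H_\pm=0$, problem (15) has a nonzero solution exactly when $e^{i\theta}=-1$ and*
$$
\sigma t_r=\Lambda-\int_0^L\Big(\frac{d_+}{|c_+|}+\frac{d_-}{|c_-|}\Big)dz .\tag{17}
$$

*Proof.* By (14) and Lemma 3, $e^{i\omega\Phi_\pm}\mu_\pm$ is bounded in $H^1$. This gives uniform convergence. The derivative $2c/a$ of $\Phi_+-\Phi_-$ is uniformly Lipschitz and bounded below, so $e^{i\omega(\Phi_+-\Phi_-)}\rightharpoonup0$. Therefore $b_\pm=0$ for a fixed profile, and in all cases
$$
e^{i\omega\Phi_\pm}u\rightharpoonup\hat u_\pm:=\pm\frac{cR_\pm}{\rho c_\pm}.
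$$

Let $\Theta_\pm$ be the weak limit of $e^{i\omega\Phi_\pm}\tau'$. Multiply the entropy equation by $\zeta e^{i\omega\Phi_\pm}/(i\omega)$, with $\zeta\in C_c^\infty(0,L)$, and integrate. The term containing $\lambda G\vartheta$ tends to zero because $\vartheta\to0$. So do all terms that are bounded in $L^2$. After integration by parts, the flux term tends to
$$
\int\frac{\zeta}{c_\pm}\Big(\frac kT\Theta_\pm-p_T\hat u_\pm\Big)dz .
$$
The feedback term is
$$
\frac{\Gamma}{i\omega}\int\frac{y\zeta}{T}e^{i\omega\Phi_\pm}dz=\frac{\Gamma}{\omega^2}\int\Big(\frac{y\zeta c_\pm}{T}\Big)'e^{i\omega\Phi_\pm}dz .
$$
In $L^2$ we have $y\to0$ and $y'=\tau'-\nu u/p_T+o(1)$, the middle term being absent if $\nu=0$. It follows that
$$
k\Theta_\pm-Tp_T\hat u_\pm+\eta c_\pm^2\,(\Theta_\pm-\nu\hat u_\pm/p_T)=0 .
$$
For $\eta=\infty$ this means that the last bracket vanishes. Thus $p_T\Theta_\pm=2\rho d_\pm\hat u_\pm$.

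Passing to the limit in (14) and (4) now gives (15). When $b_\pm=H_\pm=0$, the two equations decouple. Integrating them and using $c_+'+c_-'=2v'$ gives (17). ∎

The same averaging applies to (12) at $\lambda=\sigma+i\omega_n$ with $\sigma\in\mathbb C$. By (14) and Gronwall's inequality, the solutions of (12) are uniformly bounded when $\operatorname{Re}\lambda$ is bounded. Vitali's theorem then gives, locally uniformly in $\sigma$,
$$
e^{i\omega_n\Phi_+(L)}\mathcal D(\sigma+i\omega_n)\to c_+(L)\,[Z_LR_+(L)-e^{i\theta}R_-(L)].\tag{18}
$$
Here $R_\pm$ solves the differential equations in (15) with $d_\pm=H_\pm=0$ and $R_\pm(0)=\pm1/(2c(0))$.

For a fixed profile and $\omega_n=(2n+1)\pi/t_r$, the limit in (18) has a simple zero at $\sigma=\Lambda/t_r$. Hurwitz's theorem gives
$$
\Lambda\le t_r\,\sigma_{\rm iso}.\tag{19}
$$

## 5. Jacket Feedback and Stability Criteria

### 5.1. Exact stabilizability condition

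**Theorem 6 (Stabilizability by the jacket).** *Consider a profile with $p_T\ne0$ on $[0,L]$. The following statements are equivalent.*

1. *Some feedback $\delta q_j=\mathcal FU$, with $\mathcal F:X\to L^2$ linear and bounded, stabilizes the profile.*
2. *$\Lambda_k<0$.*
3. *For each sufficiently large $\nu$ there is $\gamma_0$ such that (10) stabilizes the profile for all $\gamma\ge\gamma_0$.*

*The implication from 1 to 2 holds for every profile.*

*Proof.* Statement 3 clearly implies 1.

Assume 1, and suppose that $\Lambda_k\ge0$. Take
$$
\lambda_n=\frac{\Lambda_k+(2n+1)\pi i}{t_r},\qquad g_+=e^{-i\omega_n\Phi_+},\qquad g_-=g_3=g_4=0 .
$$
The closed-loop resolvent is bounded on $\operatorname{Re}\lambda\ge0$, so the corresponding solutions $U_n$ are bounded. Moving $\mathcal FU_n/T$ into $g_3$ gives a test sequence with $\Gamma_n=0$ and $\nu=0$.

Lemma 5 provides a solution of (15) with $d_\pm=Tp_T^2/(2\rho k)$, $b_\pm=0$, $H_+=1$ and $H_-=0$. Subtract the homogeneous solution with the same inlet values. It satisfies the outlet condition, because $e^{i\theta}=-1$ and (17) holds. The difference has $R_-=0$ and $R_+(L)>0$, which violates that condition. Hence 2 holds.

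Assume 2. We first show that, for large $\nu$, the homogeneous problem (13) has only the zero solution in $\operatorname{Re}\lambda\ge0$. By (5) and Young's inequality,
$$
2\operatorname{Re}\lambda\,E_m+Q_m'+\nu|u|^2\le CE_m,\qquad Q_m\ge\tfrac12vE_m-C|u|^2,
$$
with $C$ independent of $\nu$. Moreover, $Q_m(0)\le0\le Q_m(L)$. Multiplying the first inequality by $e^{-\beta z}$, with $\beta>0$, and integrating gives
$$
\int_0^Le^{-\beta z}\big[(\tfrac12\beta v-C)E_m+(\nu-\beta C)|u|^2\big]dz\le0 .
$$
Choose $\beta>2C/\min v$ and $\nu\ge\beta C$. Then $w=0$.

Require in addition that $\nu\ge\max(Tp_T^2/k)$. By (16),
$$
d_\pm\ge\frac{Tp_T^2}{2\rho k}\qquad\text{for every }\eta\in[0,\infty].
$$
Suppose that stability fails along a sequence $\gamma_n\to\infty$. By (8) there is a test sequence with $\|U_n\|=1$, $\Gamma_n=\kappa_j\gamma_n$ and $g_1,g_2,g_4\to0$. The term $-\kappa_j\tau/T$ is included in $g_3$. By Lemma 3, $\operatorname{Re}\lambda_n$ is bounded and $y\to0$.

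If $\lambda_n$ is bounded, Lemma 4 gives $U_n\to0$, a contradiction. Otherwise $\vartheta\to0$, so the limit $(R_+,R_-)$ in Lemma 5 is nonzero. Then (17) gives $0\le\sigma t_r\le\Lambda_k<0$, again a contradiction. ∎

### 5.2. Strong thermal damping

To cover dynamic and nonlocal controllers, consider laws $\delta q_j=-\mathcal K(\lambda)\tau$. Here $\mathcal K$ is holomorphic on $\operatorname{Re}\lambda>0$, with values in the bounded operators on $L^2$. We say that the law has *damping at least $\Gamma$* if
$$
\operatorname{Re}\int_0^L\frac{\bar\tau\,\mathcal K(\lambda)\tau}{T}\,dz\ge\Gamma\int_0^L\frac{|\tau|^2}{T}\,dz\qquad(\operatorname{Re}\lambda>0,\ \tau\in L^2).
$$
The left-hand side is minus the linearized shifted jacket supply.

Law (9) has damping at least $\kappa_j(1+\inf\gamma)$. A *linear passive jacket controller* is a law $\delta T_j=-\mathcal K_0(\lambda)\tau$ for which $\mathcal K_0$ satisfies the inequality with $\Gamma=0$. It gives $\mathcal K=\kappa_j(I+\mathcal K_0)$, which has damping at least $\kappa_j$.

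**Theorem 7 (High-gain alternative).** *For every profile with $\sigma_{\rm iso}\neq0$ there is $\Gamma_0$, independent of $\kappa_j$, with the following property.*

*(a) If $\sigma_{\rm iso}<0$, law (9) stabilizes the profile for every constant $\gamma\ge0$ with $\kappa_j(1+\gamma)\ge\Gamma_0$.*

*(b) If $\sigma_{\rm iso}>0$, every law with damping at least $\Gamma_0$ has a closed-loop mode $e^{\lambda t}U$ with $U\neq0$ and $\operatorname{Re}\lambda>0$.*

*Proof.* (a) If the claim fails, (8) gives a test sequence of unit vectors with $\nu=0$, $\Gamma_n\to\infty$ and all $g_i\to0$. Bounded frequencies are excluded by Lemma 4, because $\mathcal D$ has no zero in $\operatorname{Re}\lambda\ge0$. For unbounded frequencies, (17) and (19) give the contradiction $0\le\sigma t_r\le\Lambda<0$.

(b) Choose a zero $\lambda_0$ of $\mathcal D$ and a closed disc in $\operatorname{Re}\lambda>0$ centred at $\lambda_0$, with no zero on its boundary. Suppose that there are laws $\mathcal K_n$, with damping at least $\Gamma_n\to\infty$, that have no mode in the disc. The operators
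$$
\mathcal T_n(\lambda)U=(\lambda-\mathcal L)U+\mathcal B\mathcal K_n(\lambda)\tau
$$
are Fredholm of index zero from $D(\mathcal L)$ to $X$. They therefore have holomorphic inverses on the disc.

If $U_n$ and $\mathcal T_n(\lambda_n)U_n$ are bounded, (7) bounds $\|\vartheta\|_{H^1}^2+\Gamma_n\|\tau\|^2$. Lemma 4 then applies with $\nu=0$. It excludes unit vectors with $\mathcal T_n(\lambda_n)U_n\to0$ and $\lambda_n$ on the boundary circle. The inverses are thus uniformly bounded on that circle, and by the maximum principle also at $\lambda_0$.

Apply $\mathcal T_n(\lambda_0)^{-1}$ to an arbitrary forcing $(g_1,g_2,0,0)$ and use Lemma 4 again. It follows that (13) is solvable at $\lambda_0$ for every forcing. This contradicts the Fredholm alternative, since $\mathcal D(\lambda_0)=0$. ∎

### 5.3. Consequences for classical nonlinear solutions

In this subsection $U=(\delta\rho,\delta m,\delta T,\delta A_r)$ is the exact deviation of a classical closed-loop solution of (1).

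**Proposition 8 (Conditional decay and instability).**

*(a) Suppose that (9) or (10) stabilizes the profile. There are $\varepsilon,C,\sigma>0$ such that every classical solution with $\|U(t)\|_{C^1}\le\varepsilon$ on $[0,t_1)$ satisfies there*
$$
\mathcal A_{\rm TK}(t)\le Ce^{-\sigma t}\mathcal A_{\rm TK}(0).
$$

*(b) Suppose that $\Lambda_k<0$ and that the linearization under (9) has an eigenvalue in $\operatorname{Re}\lambda>0$. There are $\varepsilon>0$ and a real $V\in C_c^\infty(0,L)$ such that no classical solution starting from a positive multiple of $V$ satisfies $\|U(t)\|_{C^1}\le\varepsilon$ for all $t\ge0$.*

*Proof.* Subtract the stationary equations and write the last two balances of (1) as $\mathcal G\vartheta_t+\mathcal J_z=\mathcal S$. Here $\mathcal G$ is $G$ at the current state, and $\mathcal J=(p_T\delta v-k\,\delta T_z/T,\ \delta J)$ with current coefficients. Multiplication by $E=G\mathcal G^{-1}=I+O(|U|)$ gives
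$$
G\vartheta_t+(E\mathcal J)_z=E\mathcal S+E_z\mathcal J .
$$
If $\|U\|_{C^1}\le\varepsilon$, this flux and source differ from those in (3) by $O(\varepsilon(\|U\|+\|\vartheta_z\|))$ in $L^2$. The error in the momentum equation is the derivative of a term quadratic in $U$, hence $O(\varepsilon|U|)$. The errors in the boundary conditions are $O(\varepsilon|U|_\partial)$.

Let $S(t)$ be the linear closed-loop semigroup, and put $W=U-S(t)V_0$ with $V_0\in D(\mathcal L)$. Write $\mathcal N(U)=\|\vartheta\|_{H^1}^2+|w|_\partial^2$. The proof of (7) gives
$$
\tfrac{d}{dt}\|W\|^2+C^{-1}\mathcal N(W)\le C\|W\|^2+C\varepsilon^2\big(\|U\|^2+\mathcal N(U)\big).
$$
Take first $V_0=0$, which bounds the time integral of the last bracket for small $\varepsilon$. Then let $V_0\to U(0)$. For each fixed $t_0$ this yields
$$
\|U(t)-S(t)U(0)\|\le C_{t_0}\,\varepsilon\|U(0)\|,\qquad0\le t\le t_0 .\tag{20}
$$

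(a) Choose $t_0$ with $\|S(t_0)\|\le1/4$, and then $\varepsilon$ with $C_{t_0}\varepsilon\le1/4$. Iterate (20). In the neighbourhood considered, $\mathcal A_{\rm TK}$ is equivalent to $\|U\|^2$.

(b) Choose a line $\operatorname{Re}\lambda=\sigma>0$ that contains no eigenvalue and has one to its right. Since $\sigma t_r>\Lambda_k$, Lemma 5 with the feedback placed in $g_3$ shows that the resolvent is bounded on this line. This implies that $e^{-\sigma t}S(t)$ has an exponential dichotomy (Prüss, 1984). Hence there are complementary real projections $\Pi_u\ne0$ and $\Pi_s$, commuting with $S$, and a time $t_0$ such that
$$
\|S(t_0)\Pi_uU\|\ge4e^{\sigma t_0}\|\Pi_uU\|,\qquad\|S(t_0)\Pi_sU\|\le e^{\sigma t_0}\|\Pi_sU\| .
$$
For small $\varepsilon$, (20) shows that each step of length $t_0$ preserves the cone $\|\Pi_sU\|\le\|\Pi_uU\|$ and at least doubles $\|\Pi_uU\|$ within it. Choose $V$ in the interior of the cone. A solution that stayed in the neighbourhood would then be unbounded, which is impossible. ∎

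## 6. Dependence on the Pressure Law

### 6.1. Characterization of barotropic fluids

Where $p_T\ne0$, define $\psi=\partial_\rho\ln|\rho p_T|$. For the ideal gas, $\psi=2/\rho$. For a liquid with constant $p_T\ne0$, $\psi=1/\rho$.

**Proposition 9 (Unstable profiles near a given state).** *Let $(\rho_0,T_0)$ be a state with $p_T\ne0$ and $\nabla\psi\ne0$. For all but at most two $M\in(0,1)$, every neighbourhood of this state contains the values $(\rho,T)$ of a profile with*
$$
m=M\rho_0\,c(\rho_0,T_0),\qquad\Lambda<0,\qquad\sigma_{\rm iso}>0 .
$$
*The profile is realized for all sufficiently large $\kappa_j$.*

*Proof.* Near the state, $V=1/\rho$ and $p$ are coordinates. Write $c^2=W(V,p)$. Then $W_p=p_{\rho T}/p_T$, so $\psi=V+W_p$. Along the Rayleigh line $p+m^2V=\text{const}$ we have $v=mV$ and
$$
\frac{d^2a}{dV^2}=W_{VV}-2m^2(1+W_{Vp})+m^4W_{pp}.
$$
Since $\nabla\psi\ne0$, this polynomial in $m^2$ is nonzero. Exclude its at most two roots. Then $a$ is not an affine function of $v$ on any segment of the line around the state. On an arbitrarily short subsonic segment, choose $v_1,v_2,v_3$ such that the vectors $(1,v_i,a(v_i))$ are linearly independent.

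On a uniform section of length $\ell$, the transfer matrix of (12) for $(\mu,P)^\top$ is
$$
e^{\lambda\ell v/a}\,e^{-\lambda\ell N(v)},\qquad N(v)=\frac1a\begin{bmatrix}-v&1\\a&v\end{bmatrix},\qquad N^2=\frac{c^2}{a^2}I .
$$
The three matrices $N_i=N(v_i)$ form a basis of $\mathfrak{sl}(2,\mathbb R)$. The matrices $-iN_1,-iN_2,-iN_3$ therefore generate $\mathfrak{sl}(2,\mathbb C)$ as a real Lie algebra.

We use the following standard fact (Jurdjevic and Sussmann, 1972; Krener, 1974). If finitely many elements generate the Lie algebra of a connected Lie group, every group element is a finite product from their one-parameter subgroups. Moreover, some such product, as a function of its real parameters, is a submersion at some point. By appending a fixed product, its value at that point can be prescribed.

Prescribe a matrix $Y\in SL(2,\mathbb C)$ with $(-2v_1,1)\,Y\,(0,1)^\top=0$. Each $e^{-i\ell N(v)}$ is periodic in $\ell$. We may therefore take all lengths positive, and add a full period with $v=v_1$ at each end. This gives a function
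$$
\mathcal D_0(\lambda,\ell)=(-2v_1,1)\prod_ne^{-\lambda\ell_nN_{i_n}}\,(0,1)^\top
$$
and positive lengths $\ell^*$ with $\mathcal D_0(i,\ell^*)=0$.

The map $Y\mapsto(-2v_1,1)Y(0,1)^\top$ is a submersion from $SL(2,\mathbb C)$ to $\mathbb C$. Thus $\partial_\ell\mathcal D_0(i,\ell^*)$ has real rank two. By the implicit function theorem, for small $\varepsilon>0$ there are positive lengths $\ell$ with $\mathcal D_0(i+\varepsilon,\ell)=0$.

Rescale the lengths to have sum $L$, and rescale $\lambda$ inversely. The resulting piecewise constant velocity gives a zero of $\mathcal D$ in $\operatorname{Re}\lambda>0$. Smooth it within the Rayleigh segment, keeping $v=v_1$ near both ends, and apply Lemma 1. Along the segment $c$ is a function of $v$, so $\int_0^Lv'/c\,dz=0$ and $\Lambda=\ln Z_L<0$. ∎

**Theorem 10 (Universality of thermal damping).** *Suppose that $p$ extends smoothly to $\rho=0$. The following statements are equivalent.*

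1. *The pressure is independent of temperature.*
2. *For every $\kappa_j>0$, every profile is stabilized by (9) with some gain $\gamma(z)\ge0$.*

*If they fail, there is a profile that, for all sufficiently large $\kappa_j$, is stabilized by (10) with suitable $\nu,\gamma$, but by no linear passive jacket controller.*

*Proof.* Suppose that $p_T\equiv0$. By (2) and subsonicity, $\rho$ and $v$ are constant along each profile. The zeros of $\mathcal D$ are then given by $e^{\lambda t_r}=-Z_L$. Hence $\sigma_{\rm iso}<0$, and Theorem 7(a) gives 2.

Suppose that $p_T\not\equiv0$. We claim that some state has $p_T\neq0$ and $\nabla\psi\ne0$. Otherwise, on a maximal interval of an isotherm on which $p_T\ne0$, we would have $\rho p_T=Ce^{\psi\rho}$ with constants $C\ne0$ and $\psi$. This expression cannot vanish at the left endpoint, so the interval reaches $\rho=0$. There it contradicts the boundedness of $p_T$.

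Proposition 9 now gives a profile with $p_T\ne0$, $\Lambda_k<\Lambda<0$ and $\sigma_{\rm iso}>0$. Law (10) stabilizes it by Theorem 6. For $\kappa_j\ge\Gamma_0$, Theorem 7(b) excludes every linear passive jacket controller, including every gain in (9). ∎

### 6.2. A sharp compression bound for the ideal gas

For the ideal gas, (2) becomes
$$
c^2=R_sT=v(S-v),\qquad0<v<S/2,\tag{21}
$$
with a constant $S$. Thus cooling along a profile is the same as compression. In terms of $M=v/c$,
$$
\Lambda=2\,[\arctan M(0)-\arctan M(L)-\operatorname{artanh}M(L)].
$$
Strongly cooled profiles have $\Lambda>0$. By Lemma 1 and (11), they are stabilizable for small $k$ and not for large $k$. Both cases of Theorem 6 therefore occur.

**Theorem 11 (The factor two).** *Let the fluid be an ideal gas.*

*(a) If a profile satisfies*
$$
\boxed{\;\int_0^L\max\{\rho'/\rho,\,0\}\,dz<\ln2,\;}\tag{22}
$$
*then $\sigma_{\rm iso}<0$, and (9) stabilizes it for every sufficiently large constant gain.*

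*(b) Let two subsonic states on one Rayleigh line have densities $\rho_0$ and $\rho_L>2\rho_0$. For all sufficiently large $\kappa_j$, a profile with monotone density joins them, has $\sigma_{\rm iso}>0$, and is stabilized by no gain in (9).*

*Proof.* (a) Define the Lipschitz functions
$$
h(z)=2\exp\Big(-\int_z^L\max\{\rho'/\rho,0\}\,dz'\Big)\in(1,2],\qquad l_1=vh,\qquad l_2=v+\frac{S-v}{h-1}.
$$
They satisfy $(l_1-v)(l_2-v)=c^2$, $0<l_1-v<c<l_2-v$ and $l_1(L)=2v(L)$. Recall that $\rho'/\rho=-v'/v$. Where $v'\ge0$,
$$
l_1'=hv'\ge0,\qquad l_2'=v'\,\frac{h-2}{h-1}\le0 .
$$
Where $v'<0$,
$$
l_1'=0,\qquad l_2'=v'\,\frac{(h-2)(h-1)+h(S-v)/v}{(h-1)^2}\le0,
$$
because $(S-v)/v>1$ and $h^2-2h+2>0$.

For the solution of (12), put $Y_i=P-l_i\mu$. Using $l_1l_2=a+v(l_1+l_2)$, direct differentiation gives
$$
\Big(\frac{\operatorname{Re}(Y_1\bar Y_2)}{l_2-l_1}\Big)'=\frac{l_1'|Y_2|^2-l_2'|Y_1|^2}{(l_2-l_1)^2}+\frac{\mathcal W\operatorname{Re}\lambda}{l_2-l_1},
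$$
where
$$
\mathcal W=(l_1+l_2-4v)|\mu|^2-4a\operatorname{Re}(\mu\bar\varrho)+a(l_1+l_2)|\varrho|^2 .
$$
The last coefficient of this form is positive, and its determinant is $a[(l_1+l_2-2v)^2-4c^2]=a(l_2-l_1)^2$. Hence $\mathcal W\ge0$.

At the inlet $Y_1=Y_2=1$, while $Y_1(L)=\mathcal D(\lambda)$. At a zero of $\mathcal D$, integration therefore gives
$$
\operatorname{Re}\lambda\int_0^L\frac{\mathcal W}{l_2-l_1}\,dz\le-\frac1{(l_2-l_1)(0)} .
$$
Thus $\operatorname{Re}\lambda<0$. The solutions of (12) are uniformly bounded for $|\operatorname{Re}\lambda|\le1$, so the zeros stay a fixed distance from the imaginary axis. Theorem 7(a) applies.

(b) Take the inlet state $(v_0,c_0)$ on $[0,L)$ and the outlet value $v_L<v_0/2$ at $z=L$. Solving (12) shows that $\mathcal D(\lambda)=0$ exactly when
$$
e^{\lambda t_r}=-\frac{c_0+(v_0-2v_L)}{c_0-(v_0-2v_L)} .
$$
The right-hand side has modulus greater than one. Replace the jump by a smooth monotone transition close to the outlet. An unstable zero persists, and Lemma 1 and Theorem 7(b) complete the proof. ∎

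For a profile with a single hot spot, (22) says that the outlet density is less than twice the density at the hot spot. The condition involves neither the kinetics nor the transport coefficients.

### 6.3. Destabilization by damping injection

The preceding examples may already be unstable with a fixed jacket temperature. The last result shows that the feedback itself can cause the instability.

**Theorem 12 (Damping can destabilize a stable reactor).** *Let the fluid be an ideal gas, and fix a uniform positive subsonic state $(\rho_0,T_0,\alpha_0,v_0)$ with $A_r=0$. There is $k_*>0$ such that, for every $k\in(0,k_*)$ and $\varepsilon>0$, one can choose $\kappa_j$ and a profile with the following properties.*

1. *$(\rho,T,\alpha,T_{j,d})$ is uniformly within $\varepsilon$ of $(\rho_0,T_0,\alpha_0,T_0)$.*
2. *The linearization with $T_j=T_{j,d}$ is exponentially stable.*
3. *Whenever $\inf\gamma$ is sufficiently large, the linearization under (9) has an eigenvalue in $\operatorname{Re}\lambda>0$, and the conclusion of Proposition 8(b) holds.*

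*Proof.* **Step 1: the profiles.** Fix $\zeta\in C_c^\infty(0,L)$ with $\zeta\ge0$ and $\int\zeta=1$. For a constant $\beta>0$ chosen in Step 2, let
$$
v_N=v_0+\frac{\beta}{N}\,\zeta(z)\sin Nz,\qquad N=\frac{(2n+1)\pi}{L}\to\infty .
$$
Define $\rho_N=m/v_N$, with $m=\rho_0v_0$, and define $T_N$ by (21). With $F=m\alpha+J$, solve the species equations backwards from the outlet:
$$
D\rho\alpha'=m\alpha-F+\rho\chi T',\qquad F'=-r,\qquad(\alpha,F)(L)=(\alpha_0,m\alpha_0).
$$
The derivatives $T_N'$ are bounded and tend weakly to zero. By the Arzelà–Ascoli theorem and uniqueness for the limit equation, the solutions exist on $[0,L]$ for large $N$ and converge uniformly to $(\alpha_0,m\alpha_0)$. They are bounded in $C^1$.

The entropy balance gives $q_{j,d}=O(N)$. Take $\kappa_j=N^{3/2}$, in fixed units. Then property 1 holds for large $N$. Since the end states agree, $\Lambda_k<\Lambda=\ln Z_L<0$.

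**Step 2: instability at high gain.** In this step $c$ and $a$ are evaluated at the uniform state, where $\dot c:=dc/dv=(S-2v_0)/(2c)>0$. Take $\omega_N=Na/(2c)$. Then $\omega_N(\Phi_+-\Phi_-)=Nz+O(1/N)$, so
$$
e^{i\theta}=-1,\qquad b_\pm=\mp\frac{(1\mp\dot c)\beta\zeta}{4c}.
$$
In (18), the ratio $Z=-R_-/R_+$ satisfies
$$
Z'=\frac{2c\sigma}{a}Z-\frac{\beta\zeta}{4c}\,[1+Z^2+\dot c\,(1-Z^2)],\qquad Z(0)=1 .
$$
The limit in (18) vanishes when $Z(L)=Z_L$. For $\sigma=0$ this happens at
$$
\beta=\beta_*:=4c\int_{Z_L}^1\frac{dZ}{1+Z^2+\dot c\,(1-Z^2)} .
$$
Along this solution $Z_L\le Z\le1$. The variational equations therefore give $\partial_\sigma Z(L)>0$ and $\partial_\beta Z(L)<0$.

Fix $\beta$ slightly larger than $\beta_*$, a choice independent of $k$. The limit in (18) then has a simple zero $\sigma>0$. By Hurwitz's theorem, $\sigma_{\rm iso}>0$ for large $N$. Theorem 7(b) and Proposition 8(b) give property 3.

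**Step 3: stability in open loop.** Suppose that property 2 fails for infinitely many $N$. By (8) there is a test sequence of unit vectors with $\nu=0$, $\Gamma_N=N^{3/2}$ and all $g_i\to0$. The limiting profile is uniform, so Lemma 4 excludes bounded frequencies. Lemma 5 thus gives a nonzero solution of (15) with $\sigma\ge0$ and $H_\pm=0$.

If $\omega_N/N\to0$, integration by parts shows that $b_\pm=0$, because $c_\pm$ differs from a constant by $O(1/N)$. Then (17) gives $\sigma t_r\le\ln Z_L<0$, which is impossible.

Otherwise $|\omega_N|/N$ is bounded below along a subsequence. Then $\eta=0$ and $d_\pm=d_0:=Tp_T^2/(2\rho k)$, evaluated at the uniform state. Also $|b_\pm|\le C_\beta$, with $C_\beta$ independent of $k$. From (15),
$$
(|R_+|^2-|R_-|^2)'\le-2d_0\Big(\frac{|R_+|^2}{|c_+|}+\frac{|R_-|^2}{|c_-|}\Big)+4C_\beta|R_+||R_-| .
$$
Choose $k_*$ so that the right-hand side is negative definite for $k<k_*$. By the boundary conditions, $|R_+|^2-|R_-|^2$ vanishes at $z=0$ and is nonnegative at $z=L$. Hence $R_\pm=0$, a contradiction. ∎

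## 7. Conclusion

For an inviscid, heat-conducting binary reactor with nonvanishing thermal expansion, stabilizability of the linearized dynamics by bounded jacket feedback is equivalent to $\Lambda_k<0$. Law (10) achieves it by using the thermal pressure as a friction. Strong thermal damping instead imposes the isothermal acoustics, and succeeds or fails with them. Among pressure laws smooth at zero density, it works for every profile only in the barotropic case. For an ideal gas it is guaranteed below a cumulative compression of two.

The gain thresholds were obtained by compactness and are not quantified. The case $\sigma_{\rm iso}=0$ is not decided for thermal damping. The nonlinear decay estimate assumes that a classical solution exists and remains in a small neighbourhood of the profile. Viscosity and wall friction, which the model omits, would change the acoustic thresholds.
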